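# A SHORT PROOF OF THE MISCLASSIFICATION RATE FOR MULTI-OBJECTIVE SIMULATION OPTIMIZATION UNDER CHEBYSHEV SCALARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman, Hunter, and Pasupathy (2015) state, without printing a proof, the rate of decay of the probability of a scalarized misclassification event for the Pareto set of finitely many simulated systems. We give a short, self-contained proof. It applies to fixed positive budget allocations, and requires independent systems, smooth and steep limiting cumulant generating functions that are finite near the origin, and rate functions that are finite near all the true means. The original assumptions imply these conditions. We treat the event as one closed set and never split it into convex pieces. Its non-convexity is handled by breaking all ties with a single system. No large deviations theorem is quoted: the required bounds are derived from Markov's inequality and elementary convexity.

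## 1 INTRODUCTION

When finitely many systems are compared by simulation on several objectives, sampling error can remove a system from the Pareto set or admit one that does not belong. The probability of such an error typically decays exponentially in the simulation budget, and a natural way to divide the budget is to maximize the exponent. This approach goes back to Glynn and Juneja (2004) for one objective.

With several objectives, false inclusion is the harder error to analyze. Feldman, Hunter, and Pasupathy (2015), henceforth FHP, express it through Chebyshev scalarization. Their main result, Theorem 2, identifies the resulting exponent, and so makes budget allocation a concave maximization problem. FHP omit their proofs, and we know of no published proof of this theorem. Our point of comparison is therefore the method used for the neighboring results in Table 1; see also Li et al. (2018).

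Table 1: Exact rates of decay under fixed allocations, by type of selection problem.

| Selection problem | References |
|---|---|
| One objective | Glynn and Juneja (2004) |
| One objective, stochastic constraints | Hunter and Pasupathy (2013) |
| Two objectives | Hunter and Feldman (2015), Feldman and Hunter (2018) |
| Several objectives, no scalarization | Applegate et al. (2020) |
| Several objectives, Chebyshev scalarization | FHP (statement), this paper (proof) |

The closest of these are Feldman and Hunter (2018) and Applegate et al. (2020). Their method is to rewrite the error event in terms of simpler events, by enumerating objectives or by constructing phantom Pareto systems. One then applies the Gärtner–Ellis theorem to the simpler events and keeps the slowest rate. For the scalarized event this route meets an additional obstacle: on an individual convex piece, the large deviations upper and lower bounds need not agree (§3.2).

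Our proof is simpler in two respects. First, it needs no reformulation, enumeration, or piece-by-piece limits. The only argument specific to the problem is Lemma 4, and a reader who grants the large deviations principle for the vector of all sample means needs only §3 and §4. Second, the probability bounds have short direct proofs (§2). These avoid the exposed points and the theorem of Rockafellar on which the textbook proof of the Gärtner–Ellis theorem relies (Dembo and Zeitouni 1998, §2.3).

The bounds in §2 are themselves classical (Gärtner 1977, Ellis 1984), as are the covering argument and Cramér's exponential tilting, which we use to prove them. The quadratic penalty in Lemma 2 is the regularization of Moreau (1965), used in the spirit of Brøndsted and Rockafellar (1965). It is an analytic counterpart of the Gaussian perturbation in the proof of Cramér's theorem by Dembo and Zeitouni (1998, §2.2).

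### 1.1 Problem Formulation

System $\ell\in\{1,\dots,r\}$ has mean vector $y_\ell\in\mathbb R^d$, and all objectives are minimized. Inequalities between vectors, weak or strict, are meant in every coordinate. The Pareto set $\mathcal P$ consists of the systems $i$ for which no $\ell$ has $y_\ell\le y_i$ and $y_\ell\ne y_i$. For an indifference zone $\delta\in[0,\infty)^d$, let

$$\mathcal N_i(\delta)=\{\ell:|y_{\ell k}-y_{ik}|\le\delta_k\text{ for all }k\},\qquad \mathcal P(\delta)=\bigcup_{i\in\mathcal P}\mathcal N_i(\delta).$$

Let $\mathcal W\subset(0,\infty)^d$ be a finite set of weights. The Chebyshev scalarization with weight $w$ is the convex function $g_w(a)=\max_k w_ka_k$.

Fix proportions $\alpha_1,\dots,\alpha_r>0$ that sum to one. Out of a budget $n$, system $\ell$ receives a deterministic number $n_\ell$ of replications, where $n_\ell/n\to\alpha_\ell$. Write $\bar Y_\ell(N)$ for the average of its first $N$ replications, and set $\hat Y_\ell=\bar Y_\ell(n_\ell)$.

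### 1.2 Assumptions

**Assumption 1** The systems are simulated independently, and every replication of system $\ell$ has mean $y_\ell$.

**Assumption 2** For each $\ell$, the limit

$$\Lambda_\ell(\theta)=\lim_{N\to\infty}\frac1N\log \mathrm E\,e^{N\langle\theta,\bar Y_\ell(N)\rangle}$$

exists in the extended reals for all $\theta\in\mathbb R^d$. The interior $D_\ell$ of $\{\Lambda_\ell<\infty\}$ contains $0$. On $D_\ell$, the function $\Lambda_\ell$ is continuously differentiable and *steep*, meaning that $|\nabla\Lambda_\ell|\to\infty$ along every sequence in $D_\ell$ that converges to a boundary point.

Define the rate function $I_\ell(a)=\sup_\theta\{\langle\theta,a\rangle-\Lambda_\ell(\theta)\}$.

**Assumption 3** For all systems $i$ and $\ell$, the function $I_\ell$ is finite in a neighborhood of $y_i$.

These conditions follow from the setting of FHP and their Assumptions 2–4. We do not need their separation of the Pareto systems, positivity of the means, or strict convexity of $\Lambda_\ell$. Within a system, both the objectives and the replications may be dependent.

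By Hölder's inequality $\Lambda_\ell$ is convex, and by Jensen's inequality $\Lambda_\ell(\theta)\ge\langle\theta,y_\ell\rangle$. Also $\Lambda_\ell(0)=0$. Hence

$$I_\ell\text{ is convex},\qquad I_\ell\ge0,\qquad I_\ell(y_\ell)=0. \tag{1}$$

## 2 EXPONENTIAL BOUNDS FOR THE JOINT ESTIMATOR

Collect the estimators in $X_n=(\hat Y_1,\dots,\hat Y_r)\in\mathbb R^{rd}$. For vectors $\theta,x\in\mathbb R^{rd}$ with blocks $\theta_\ell,x_\ell\in\mathbb R^d$, define

$$\Lambda(\theta)=\sum_\ell\alpha_\ell\Lambda_\ell(\theta_\ell/\alpha_\ell),\qquad J(x)=\sum_\ell\alpha_\ell I_\ell(x_\ell),\qquad D=\prod_\ell\alpha_\ell D_\ell .$$

The function $\Lambda$ is convex, continuously differentiable, and steep on the open convex set $D$. Moreover,

$$\mathrm E\,e^{n\langle\theta,X_n\rangle}=e^{n\Lambda(\theta)+o(n)}\quad(\theta\in D),\qquad\quad J(x)=\sup_{\theta\in D}\{\langle\theta,x\rangle-\Lambda(\theta)\}. \tag{2}$$

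The first identity follows from independence. Rounding does not affect it: the function $\varphi_N(s)=(sN)^{-1}\log\mathrm E\,e^{sN\langle\theta_\ell,\bar Y_\ell(N)\rangle}$ is nondecreasing in $s>0$, and its limit $\Lambda_\ell(s\theta_\ell)/s$ is continuous at $1/\alpha_\ell$, so $\varphi_{n_\ell}(n/n_\ell)\to\alpha_\ell\Lambda_\ell(\theta_\ell/\alpha_\ell)$. For the second identity, the supremum over all $\theta$ separates by blocks and equals $J(x)$. Restricting it to $D$ loses nothing, since $\Lambda(\theta)<\infty$ and $0<t<1$ imply $t\theta\in D$ and $\Lambda(t\theta)\le t\Lambda(\theta)$.

Fix $\rho>0$ such that $D$ contains the closed ball of radius $\rho$ about $0$. Let $U=\{\pm e_1,\dots,\pm e_{rd}\}$ be the set of signed coordinate vectors.

### 2.1 The Upper Bound

**Lemma 1** If $F\subset\mathbb R^{rd}$ is closed, then $\limsup_n \frac1n\log\mathrm P\{X_n\in F\}\le-\inf_FJ$.

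*Proof.* Let $c<\inf_FJ$. By (2), the open sets $H_\theta=\{x:\langle\theta,x\rangle>\Lambda(\theta)+c\}$, $\theta\in D$, cover $F$. Finitely many suffice, because the sets $H_{\rho u}$, $u\in U$, cover everything outside a compact box. Markov's inequality gives $\mathrm P\{X_n\in H_\theta\}\le e^{-nc+o(n)}$. Sum over the finite cover and let $c\uparrow\inf_FJ$. ∎

### 2.2 The Lower Bound

We first approximate a point of finite rate by a gradient of $\Lambda$, without increasing the rate.

**Lemma 2** If $J(x)<\infty$ and $\varepsilon>0$, then there is $\theta\in D$ such that $z=\nabla\Lambda(\theta)$ satisfies

$$|z-x|^2\le2\varepsilon J(x)\qquad\text{and}\qquad\langle\theta,z\rangle-\Lambda(\theta)\le J(x).$$

*Proof.* On $D$, define

$$f(\theta)=\Lambda(\theta)-\langle\theta,x\rangle+\tfrac\varepsilon2|\theta|^2\ \ge\ \tfrac\varepsilon2|\theta|^2-J(x).$$

Suppose $f$ has a minimizer $\theta\in D$. Then $z=x-\varepsilon\theta$, and $f(\theta)\le f(0)=0$ gives $\varepsilon|\theta|^2\le2J(x)$. This proves the first inequality. The second follows from $\langle\theta,z\rangle\le\langle\theta,x\rangle$.

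To find a minimizer, let $K=\{\theta\in D:\langle\theta,\nabla f(\theta)\rangle\le0\}$. On any segment $[0,\theta]\subset D$, the minimum of $f$ is attained at a point of $K$. It therefore suffices to show that $K$ is compact. For $\theta\in K$ and $|u|\le\rho$, convexity gives $f(u)\ge f(\theta)+\langle u,\nabla f(\theta)\rangle$. Maximizing over $u$ yields

$$\tfrac\varepsilon2|\theta|^2+\rho|\nabla f(\theta)|\le J(x)+\max_{|u|\le\rho}f(u).$$

Thus $\theta$ and $\nabla\Lambda(\theta)$ are bounded on $K$. By steepness, $K$ has no limit point on the boundary of $D$. Since $K$ is closed relative to $D$, it is compact. ∎

**Lemma 3** If $G\subset\mathbb R^{rd}$ is open, then $\liminf_n\frac1n\log\mathrm P\{X_n\in G\}\ge-\inf_GJ$.

*Proof.* Let $x\in G$ have $J(x)<\infty$. Take $\theta$ and $z$ from Lemma 2, with $\varepsilon$ small enough that $z\in G$. Let $\eta>0$ be small enough that the cube $B=\{a:\|a-z\|_\infty<\eta\}$ lies in $G$. Since $z=\nabla\Lambda(\theta)$, we can fix $s>0$ such that, for all $u\in U$, we have $\theta+su\in D$ and

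$$\Lambda(\theta+su)-s\langle u,z\rangle-s\eta<\Lambda(\theta). \tag{3}$$

If $X_n\notin B$, then $\langle u,X_n-z\rangle\ge\eta$ for some $u\in U$. Therefore

$$\mathrm E\,e^{n\langle\theta,X_n\rangle}\le e^{n(\langle\theta,z\rangle+\eta\|\theta\|_1)}\,\mathrm P\{X_n\in B\}+\sum_{u\in U}e^{-ns(\langle u,z\rangle+\eta)}\,\mathrm E\,e^{n\langle\theta+su,X_n\rangle}.$$

By (2) and (3), the sum is exponentially smaller than the left side. Hence

$$\liminf_n\tfrac1n\log\mathrm P\{X_n\in G\}\ge\Lambda(\theta)-\langle\theta,z\rangle-\eta\|\theta\|_1\ge-J(x)-\eta\|\theta\|_1 .$$

Let $\eta\downarrow0$, and then optimize over $x$. ∎

## 3 THE MISCLASSIFICATION EVENT

### 3.1 Formulation as One Closed Set

Let $F$ be the set of $x\in\mathbb R^{rd}$ that satisfy at least one of the following conditions.

- *Exclusion:* $x_\ell\le x_i$ for some $i\in\mathcal P$ and $\ell\notin\mathcal N_i(\delta)$.
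- *Inclusion:* $g_w(x_j)\le\min_{i\in\mathcal P(\delta)}g_w(x_i)$ for some $j\notin\mathcal P(\delta)$ and $w\in\mathcal W$.

The event $\mathrm{MC}(\delta)=\mathrm{MCE}(\delta)\cup\widetilde{\mathrm{MCI}}(\delta)$ of FHP is exactly $\{X_n\in F\}$. Define $G$ in the same way with strict inequalities. Then $F$ is closed, $G$ is open, and $G\subset F$.

### 3.2 Breaking Ties

For a convex constraint, one can make the inequalities strict by moving toward a strictly feasible point. The inclusion constraint is not convex in $x$, but it is convex in $x_j$ alone. After an adjustment that costs nothing, moving $x_j$ is enough.

**Lemma 4** $\inf_GJ=\inf_FJ$.

*Proof.* Let $x\in F$ have $J(x)<\infty$. It suffices to find $x'$ and $v$ such that

$$J(x')\le J(x),\qquad J(v)<\infty,\qquad(1-t)x'+tv\in G\quad\text{for }0<t\le1.$$

Indeed, convexity then gives $\inf_GJ\le(1-t)J(x)+tJ(v)$, and we let $t\downarrow0$. By Assumption 3, for each $i$ we can choose $y_i^-<y_i$ at which all the $I_\ell$ are finite.

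Suppose $x$ satisfies the exclusion condition for $(i,\ell)$, and note that $\ell\ne i$. Take $x'=x$, and obtain $v$ from $x$ by replacing $(x_\ell,x_i)$ with $(y_i^-,y_i)$. Since $x_\ell\le x_i$ and $v_\ell<v_i$, these points have the required properties.

Suppose $x$ satisfies the inclusion condition for $(j,w)$. Obtain $x'$ from $x$ by replacing $x_i$ with $y_i$ for each $i\in\mathcal P(\delta)$ that has $g_w(x_i)<g_w(y_i)$. By (1), $J(x')\le J(x)$. Let $b$ minimize $g_w(y_b)$ over $\mathcal P(\delta)$. Then, for every $i\in\mathcal P(\delta)$,

$$g_w(x_j)\le g_w(x_i')\qquad\text{and}\qquad g_w(y_b^-)<g_w(y_b)\le g_w(y_i)\le g_w(x_i').$$

Since $g_w$ is convex, $g_w\big((1-t)x_j+ty_b^-\big)<g_w(x_i')$ for $0<t\le1$. So we obtain $v$ from $x'$ by replacing $x_j$ with $y_b^-$. ∎

The corresponding statement for individual convex pieces of $F$ is false, even under all the assumptions of FHP. Take $r=d=2$, $\delta=0$, and $w=(1,2)$. Let all output coordinates be independent with values in $\{1,2\}$, with means $y_1=(1.4,1.4)$ and $y_2=(1.6,1.6)$. Then $J$ is finite exactly on $[1,2]^4$. The inclusion set is the union of the polyhedra $\{g_w(x_2)\le x_{11}\}$ and $\{g_w(x_2)\le2x_{12}\}$. The first meets $[1,2]^4$, at points with $x_{11}=2$ and $x_{22}=1$. Its interior does not, because $2x_{22}<x_{11}$ there. Working with $F$ as a whole avoids any separate treatment of such pieces.

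## 4 RATE OF DECAY AND OPTIMAL ALLOCATION

Following FHP, define the exclusion and inclusion rates

$$R_{\mathrm{MCE}(i,\ell)}(\alpha)=\inf\big\{\alpha_iI_i(x_i)+\alpha_\ell I_\ell(x_\ell):x_\ell\le x_i\big\},$$

$$R_{\mathrm{MCI}(j,w)}(\alpha)=\inf\Big\{\alpha_jI_j(x_j)+\sum_{i\in\mathcal P(\delta)}\alpha_iI_i(x_i):g_w(x_j)\le\min_{i\in\mathcal P(\delta)}g_w(x_i)\Big\}.$$

A minimum over an empty set is $+\infty$, and $\log0=-\infty$.

**Theorem 1 (FHP, Theorem 2)** Under Assumptions 1–3, for every allocation $\alpha$ with positive entries,

$$-\lim_{n\to\infty}\frac1n\log\mathrm P\{\mathrm{MC}(\delta)\}=\min\Big\{\min_{i\in\mathcal P}\ \min_{\ell\notin\mathcal N_i(\delta)}R_{\mathrm{MCE}(i,\ell)}(\alpha),\ \min_{j\notin\mathcal P(\delta)}\ \min_{w\in\mathcal W}R_{\mathrm{MCI}(j,w)}(\alpha)\Big\}.$$

*Proof.* Since $G\subset F$, Lemmas 3 and 1 give

$$-\inf_GJ\le\liminf_n\tfrac1n\log\mathrm P\{X_n\in F\}\le\limsup_n\tfrac1n\log\mathrm P\{X_n\in F\}\le-\inf_FJ .$$

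The two ends are equal by Lemma 4. When $J$ is minimized subject to one of the conditions defining $F$, every block not involved in that condition can be set to its mean, where it contributes zero by (1). Thus $\inf_FJ$ is the stated minimum. ∎

Each of the rates above is an infimum of functions linear in $\alpha$, and so is concave. Maximizing their minimum over $\alpha$, which is Problem Q of FHP, is therefore a concave maximization problem.

## 5 CONCLUDING REMARKS

The proof uses only that $F$ is closed and has an open subset on which $J$ has the same infimum. This gives two extensions under the same assumptions.

First, $\mathcal W$ may be any compact subset of $(0,\infty)^d$, with an infimum over $w$ in Theorem 1. The set $F$ remains closed, $G$ remains open, and Lemma 4 is unchanged.

Second, the inclusion condition may be replaced by its unscalarized form: for some $j\notin\mathcal P(\delta)$, every $\ell\ne j$ has an objective $k$ with $x_{jk}\le x_{\ell k}$. In Lemma 4, take $x'=x$, $v_j=y_1^-$, and $v_\ell=y_1$ for $\ell\ne j$. The rate is again the infimum of $J$ over the error set. For $\delta=0$, Feldman and Hunter (2018) and Applegate et al. (2020) give forms of the unscalarized rate that are better suited to computation, and we do not rederive those forms.

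Like the theorem of FHP, these statements concern allocations fixed before sampling. Adaptive procedures whose proportions converge to an optimal allocation need not attain its rate (Li and Wan 2026).
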